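\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\newtcolorbox{result}{colback=blue!5!white,colframe=blue!75!black}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\newcommand{\X}{\mathcal{X}}
\newcommand{\EN}{\mathcal{E}_N}
\newcommand{\eps}{\varepsilon}

\title{Minimizing the Bellman Residual by Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bellman residual is the standard certificate that a value estimate is accurate. Prior work has determined the smallest residual reachable with $N$ backups only up to a constant factor and for a restricted family of algorithms, and the gaps become polynomial once the backups are inexact. We show that clipping each backup to a band around the previous estimate is exactly optimal. From initial distance $R$ and with discount factor $\gamma\le1$, it reaches the residual $R\gamma^N(1+\gamma^{N+1})/(1+\gamma+\dots+\gamma^N)$, and no algorithm, deterministic or randomized, can guarantee less. Moreover, errors in the backups do not accumulate in the residual. As a consequence, finding a point with residual $\eps$ for a max-norm nonexpansive map takes $\widetilde\Theta(\eps^{-3})$ noisy evaluations, improving on the previous upper bound of $\widetilde O(\eps^{-5})$.
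\end{abstract}

\section{Introduction}

Value-based reinforcement learning (RL) spends most of its effort on Bellman backups. Since the optimal value function is unknown, progress is measured by the Bellman residual, the difference between an estimate and its own backup. The residual supplies the usual stopping rule and bounds the loss of the greedy policy. It also remains meaningful without discounting, where value iteration need not converge.

Value iteration is a poor way to make the residual small. Averaging each backup with the initial estimate, known as anchoring or Halpern iteration, improves on it by a factor of the order of the horizon, and comes within a factor of four of a lower bound for methods that combine past backups linearly \citep{lee2023}. Anchoring is, however, sensitive to error. Without discounting, backups of accuracy $\delta$ yield a residual of order $\sqrt\delta$. With noisy backups, the known cost of reaching residual $\eps$ is $\widetilde O(\eps^{-5})$, against a lower bound of $\Omega(\eps^{-3})$ for a restricted family of methods \citep{bravo2024halpern}.

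These gaps leave a basic question open: how small a residual can be guaranteed from $N$ backups of a given accuracy? \textbf{In this work, we give the \textit{exact} answer over \textit{all} algorithms, and show that it is attained by clipping.} The formula holds for exact backups and for errors up to $(1-\gamma)R$. For larger errors we determine the answer up to a constant, and for noisy backups up to logarithmic factors.

Our starting point is the work of \citet{adamczyk2024} on soft $Q$-learning. They observe that an arbitrary estimate yields double-sided bounds, and they clip each backup to the bounds obtained from the previous estimate. Their bounds enclose the optimal value function. We apply the same update with a much narrower band, the one that would enclose the \textit{next backup} if the residual were already on schedule. Because no entry of the estimate can then move quickly, each entry's backup is itself bounded on both sides, whatever errors are made elsewhere. An entry can therefore have a large residual only if it has been clipped in the same direction at every step, and this cannot continue for long.

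\medskip\noindent\textbf{Main contributions}
\begin{enumerate}
\item The exact minimax Bellman residual after $N$ exact or inexact backups, with a lower bound that covers all randomized algorithms.
\item A pointwise bound showing that, under clipping, errors in the backups neither add up over time nor spread to the residuals of other states.
\item The stochastic oracle complexity of nonexpansive and contractive fixed-point problems in the maximum norm, up to logarithmic factors.
\end{enumerate}

\section{Preliminaries}

Let $\X$ be a measurable space of states or state-action pairs. We work with bounded measurable functions $Q:\X\to\mathbb R$ under the norm $\|Q\|=\sup_x|Q(x)|$. Fix $\gamma\in(0,1]$ and $R>0$. An \textit{instance} consists of $\X$, an initial estimate $Q_0$, and an operator $B$ on these functions such that
\begin{equation}
\|BQ-BQ'\|\le\gamma\|Q-Q'\|\ \text{ for all }Q,Q',\qquad BQ^*=Q^*\ \text{ for some $Q^*$ with }\|Q^*-Q_0\|\le R.
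\label{eq:instance}
\end{equation}
This covers policy evaluation, the Bellman optimality operator of a Markov decision process (MDP), the operators of zero-sum games and robust MDPs, and the soft Bellman operator
\[
BQ(s,a)=r(s,a)+\frac\gamma\beta\E_{s'\sim p}\log\E_{a'\sim\pi_0}e^{\beta Q(s',a')}.
\]
The \textit{residual} of $Q$ is $BQ-Q$, and we use the same word for its norm. We write
\[
H=(1-\gamma)^{-1}\in(1,\infty],\qquad S_k=1+\gamma+\dots+\gamma^k,\qquad S_{-1}=0,
\]
and $\clip(y;l,u)=\min\{\max\{y,l\},u\}$, applied pointwise to functions.

An algorithm knows $\X$, $Q_0$, $\gamma$, $R$, its budget of calls, and the accuracy of its oracle. It learns about $B$ only by calling the oracle at functions $Q$ of its choice, and it then outputs any function. We place no restriction on adaptivity, memory or computation. We consider two oracles:
\begin{itemize}
\item A \textit{$\delta$-accurate oracle} returns some $\hat Y$ with $\|\hat Y-BQ\|\le\delta$. Exact backups are the case $\delta=0$.
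\item A \textit{stochastic oracle}, for finite $\X$, uses fresh randomness in each call and returns $\hat Y$ with $\E\hat Y=BQ$ and $\E\|\hat Y-BQ\|_2^2\le\sigma^2$.
\end{itemize}
Guarantees are required to hold for every $\X$, regardless of its size.

\section{Prior Work}

Residual bounds have been studied both in dynamic programming and in fixed-point theory. We compare the closest results along three lines: i) which algorithms the lower bounds cover, ii) whether the constants match, and iii) how errors in the backups enter.

The closest work on exact backups is \citet{lee2023}. They prove the lower bound $R\gamma^N/S_N$ for methods satisfying a \textit{span condition}, meaning that $Q_k-Q_0$ is a linear combination of past residuals. They also show that anchored value iteration is within a factor of four of this bound when $Q_0\le BQ_0$. For average-reward MDPs the corresponding gap is a factor of eight \citep{lee2025}. In general normed spaces, \citet{contreras2023} show that Halpern iteration has the optimal order among averaging schemes. An exact answer is known in Hilbert space, where the optimal residual for deterministic algorithms is $R\gamma^N(1+\gamma)/S_N$ \citep{park2022}. That analysis needs an inner product. When the number of calls may grow polynomially with $|\X|$, the dependence on accuracy becomes logarithmic \citep{chen2024}, which is a different regime from ours.

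With $\delta$-accurate backups, the residual bound of \citet{lee2023} acquires a term of order $\min\{N,H\}\delta$. Several techniques reduce the effect of such errors on the \textit{policy}, including non-stationary policies \citep{scherrer2012}, monotone updates \citep{sidford2018} and KL regularization \citep{vieillard2020}. Those guarantees do not bound the residual by $O(\delta)$. For the stochastic oracle, \citet{bravo2024halpern} improve on \citet{bravo2024km} and obtain $\widetilde O(\eps^{-5})$ calls for nonexpansive maps in finite-dimensional normed spaces. They also prove an $\Omega(\eps^{-3})$ bound for a family of methods that includes all averaged iterations. Better rates are possible with a generative model of a tabular MDP \citep{leebravo2025,zurek2026}, which reveals more than noisy backups do.

Clipping itself has a long history. Double-sided bounds computed from the residual go back to \citet{macqueen1966} and \citet{porteus1971}. \citet{adamczyk2024} derive them for soft $Q$-learning and show that clipping to valid bounds preserves convergence. Clipped temporal-difference errors are common in deep RL \citep{mnih2015}. Closest to our update, \citet{jin2024} truncate each step of value iteration to a band around the previous iterate in order to reduce variance. They show that truncation preserves the contraction of the distance to $Q^*$, and our Lemma~\ref{lem:distance} is a version of their observation. Our lower bounds follow the zero-chain method \citep{carmon2020} and its probabilistic form \citep{arjevani2023}, which \citet{bravo2024halpern} also use. A cycle with one sign change also underlies the hard instance of \citet{park2022}.

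Thus the form of the update is not new. To our knowledge, its effect on the residual, its exact optimality, and the matching lower bounds for unrestricted algorithms are.

\section{Results}\label{sec:results}

Given a width $\eta\ge0$ and a target $Y_k$ meant to approximate $BQ_k$, we set
\begin{equation}
Q_{k+1}=\clip\big(Y_k;\ Q_k-\eta\gamma^k,\ Q_k+\eta\gamma^k\big),\qquad k=0,\dots,N-1.
\label{eq:update}
\end{equation}
Throughout, $N\ge1$. Our first result holds for \textit{any} targets, however they were produced.

\begin{result}
\begin{theorem}\label{thm:pointwise}
Let $B$ be $\gamma$-Lipschitz, and let $Q_N$ be generated by Equation~\ref{eq:update} from arbitrary targets. Define $e(x)=\max_{k<N}|Y_k(x)-BQ_k(x)|$. Then, at every $x\in\X$,
\begin{equation}
|BQ_N(x)-Q_N(x)|\le\max\Big\{\eta\gamma^N+e(x),\ \ |BQ_N(x)-Q_0(x)|-\eta S_{N-1}\Big\}.
\label{eq:pointwise}
\end{equation}
\end{theorem}
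\end{result}

The proof is in Appendix~\ref{app:exact}. The first term applies to an entry that has caught up with its target at least once. It contains only the largest single error made at $x$ itself. The second term applies to an entry that has moved at full speed in one direction from the start, covering the distance $\eta S_{N-1}$.

Balancing the two terms gives an optimal algorithm. For $0\le\delta\le(1-\gamma)R$, define
\begin{equation}
R_k=\gamma^kR+\delta S_{k-1},\qquad c=R+\gamma R_N,\qquad \EN=\delta+(c-\delta)\frac{\gamma^N}{S_N}.
\label{eq:value}
\end{equation}
Here $R_k$ is the usual bound on the distance to $Q^*$ after $k$ steps of approximate value iteration. The condition on $\delta$ says that this bound does not grow with $k$.

\begin{result}
\begin{theorem}\label{thm:minimax}
Let $\gamma\in(0,1]$ and $0\le\delta\le(1-\gamma)R$. The minimax residual after $N$ calls to a $\delta$-accurate oracle equals $\EN$. Specifically:
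\begin{enumerate}
\item[(a)] Run Equation~\ref{eq:update} with $\eta=(c-\delta)/S_N$, using the oracle's answers as targets. On every instance, $\|BQ_N-Q_N\|\le\EN$ and $\|Q_N-Q^*\|\le R_N$.
\item[(b)] For every deterministic algorithm, there are a single-action MDP satisfying Equation~\ref{eq:instance} and a $\delta$-accurate oracle on which the output has residual at least $\EN$.
\item[(c)] For every randomized algorithm and every $\zeta>0$, there are a finite MDP, whose optimality operator on state values satisfies Equation~\ref{eq:instance}, and a $\delta$-accurate oracle on which the output has residual at least $\EN-\zeta$ with probability at least $1-\zeta$.
\end{enumerate}
\end{theorem}
\end{result}

The proof is in Appendix~\ref{app:exact}. For exact backups the value is
\begin{equation}
\EN=\frac{\gamma^N(1+\gamma^{N+1})}{1+\gamma+\dots+\gamma^N}\,R,\qquad\text{which equals }\ \frac{2R}{N+1}\ \text{ at }\gamma=1.
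\end{equation}
By part (a), this costs nothing in the usual guarantee on the distance to $Q^*$. With a single action, the soft and un-regularized operators coincide. Part (b) therefore shows that policy evaluation, soft control at any temperature, and zero-sum games all have the same deterministic minimax residual. For $\gamma<1$ this value is strictly smaller than its Hilbert-space counterpart.

The factor of four in \citet{lee2023} also disappears in their own setting. Suppose that $B$ is monotone, $\gamma<1$, the backups are exact, and $Q_0\le BQ_0$. Then all iterates and their backups lie between $Q_0$ and $Q^*$, so Theorem~\ref{thm:pointwise} with $\eta=R/S_N$ gives residual at most $R\gamma^N/S_N$. This is precisely the value of their lower bound. Clipping acts entry by entry and does not satisfy their span condition, which is why Theorem~\ref{thm:minimax} needs a lower bound of its own.

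\subsection{Extension to Large and Random Errors}

When $\delta>(1-\gamma)R$, and in particular for any positive error at $\gamma=1$, the errors can push the iterates away from $Q^*$. To prevent this we borrow a second device from \citet{adamczyk2024}, whose conditional update moves the current estimate only as far as valid bounds require. An answer $\hat Y_k$ certifies that $BQ_k$ lies between $\hat Y_k-\delta$ and $\hat Y_k+\delta$, so we take
\begin{equation}
Y_k=\clip\big(Q_k;\ \hat Y_k-\delta,\ \hat Y_k+\delta\big).
\label{eq:lazy}
\end{equation}

\begin{result}
\begin{proposition}\label{prop:lazy}
Let $\gamma\in(0,1]$ and $\delta\ge0$. If $\|\hat Y_k-BQ_k\|\le\delta$ for all $k<N$, then Equations~\ref{eq:update} and~\ref{eq:lazy} with $\eta=2R/S_N$ give
\[
\|BQ_N-Q_N\|\le2\delta+2R\gamma^N/S_N
\]
on every instance. For $\delta\le R$, this is within a factor of four of the minimax expected residual.
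\end{proposition}
\end{result}

To reach residual $\eps$, it is thus enough to compute each backup to accuracy $\eps/4$, however many steps are taken. With a stochastic oracle, each step then costs about $\sigma^2/\eps^2$ calls. The resulting total is optimal up to logarithmic factors.

\begin{result}
\begin{theorem}\label{thm:stochastic}
Let $\gamma\in(0,1]$, $0<\eps\le R/4$ and $\alpha\in(0,1)$, and consider a stochastic oracle.
\begin{enumerate}
\item[(a)] Let $N$ be the least integer with $S_N/\gamma^N\ge4R/\eps$. Clipping reaches residual at most $\eps$ with probability at least $1-\alpha$ using at most
\[
N\,\big\lceil8\log(N/\alpha)\big\rceil\,\big(1+64\sigma^2/\eps^2\big)
\]
calls. Here $N\le4R/\eps$, and if $\gamma<1$ then also $N\le H\log_2\big(1+4R/(\eps H)\big)$.
\item[(b)] Every randomized algorithm that reaches residual at most $\eps$ with probability at least $2/3$, on all instances and stochastic oracles, needs a budget of at least
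\[
\frac1{64}\min\Big\{\frac R\eps,H\Big\}\Big(1+\frac{\sigma^2}{144\eps^2}\Big)
\]
calls. This holds even if $B$ is known to be monotone.
\end{enumerate}
\end{theorem}
\end{result}

For nonexpansive maps and $\sigma\ge\eps$, the complexity is therefore $R\sigma^2/\eps^3$ up to one logarithmic factor, with no dependence on $|\X|$. This closes the gap between $\eps^{-5}$ and $\eps^{-3}$ in the maximum norm. The output always has residual at most $6R$, so taking $\alpha=\eps/R$ gives the same rate for the expected residual. If only the variance of each entry is bounded by $\sigma^2$, part (a) holds with $\log(N|\X|/\alpha)$ in place of $\log(N/\alpha)$. The proofs for this subsection and the next are in Appendix~\ref{app:error}.

\subsection{Extension to Average Reward and Function Approximation}

In a finite weakly communicating average-reward MDP, the Bellman equation reads $BQ^*=Q^*+g$ for an unknown constant $g$, the optimal gain. We estimate $g$ first and treat the estimation error as part of the oracle's error.

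\begin{result}
\begin{corollary}\label{cor:average}
Let $B$ be $1$-Lipschitz, with $B(Q+t)=BQ+t$ for all constants $t$. Suppose that $BQ^*=Q^*+g$ and $\|Q^*-Q_0\|\le R$. Then $2N$ calls to a $\delta$-accurate oracle suffice to find $Q$ with $\|BQ-Q-g\|\le4\delta+6R/N$, without knowledge of $g$.
\end{corollary}
\end{result}

When the targets are fitted by regression, their errors are small only on average over a data distribution $\mu$. Analyses of fitted value iteration then need concentrability assumptions to follow the errors through the dynamics \citep{munos2007}, while direct residual minimization leads to a minimax problem \citep{antos2008,xie2020}. Because Theorem~\ref{thm:pointwise} is pointwise, it bounds the residual under $\mu$ without either.

\begin{result}
\begin{corollary}\label{cor:fitted}
Let $B$ be the soft or un-regularized Bellman operator of an MDP with rewards in $[0,1]$ and $\gamma<1$. Let $N\ge H$, $Q_0\equiv H/2$ and $\eta=H/(2S_N)$, and let the targets take values in $[0,H]$. Then for every distribution $\mu$ on $\X$ and every $p\in[1,\infty)$,
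\[
\|BQ_N-Q_N\|_{L^p(\mu)}\le\gamma^N+\Big(\sum_{k<N}\|Y_k-BQ_k\|_{L^p(\mu)}^p\Big)^{1/p}.
\]
\end{corollary}
\end{result}

The iterate $Q_k$ is built from $k$ fitted functions, all of which must be stored. It generally lies outside the regression class, and the regression must be able to approximate its backup.

\section{Comparison with Anchoring}

One might suspect that a sharper analysis, or better weights, would give anchoring the same tolerance to error. Two one-dimensional examples rule this out.

\begin{result}
\begin{proposition}\label{prop:anchor}
Let $\gamma=1$, and consider $Q_k=(1-\lambda_k)Q_0+\lambda_k\hat Y_{k-1}$, where $\hat Y_{k-1}$ is the answer of a $\delta$-accurate oracle at $Q_{k-1}$. For any weights $\lambda_k\in[0,1]$ fixed in advance, the worst-case residual of $Q_N$ is at least $\min\{R/2,\sqrt{R\delta}\}$.
\end{proposition}
\end{result}

The weights may depend on $N$, $R$ and $\delta$, and value iteration is the case $\lambda_k=1$. Large weights let alternating errors build up, while small weights keep the iterate from reaching a distant fixed point (proof in Appendix~\ref{app:error}). For example, take $R=1$ and $\delta=10^{-6}$. No anchoring schedule of any length guarantees a residual below $10^{-3}$, whereas the guarantee of Proposition~\ref{prop:lazy} tends to $2\cdot10^{-6}$.

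\section{Discussion}

We have determined the smallest Bellman residual that can be guaranteed from a given number of backups, and shown that hard clipping attains it. The same argument shows that the residual needs backups only as accurate as the residual one wants, which yields the optimal exponent for noisy backups.

Some limitations remain. The optimal width depends on $R$ and $N$, whereas anchoring needs neither. For exact backups at $\gamma=1$ this dependence can be removed: the choice $\eta=\eps$ gives residual at most $\eps$ as soon as $N+1\ge2R/\eps$, which is optimal for every $R$ at once. We do not know the exact constant when $\delta>(1-\gamma)R$ or when the gain is unknown, nor whether the logarithms in Theorem~\ref{thm:stochastic} are needed. The hard instances of that theorem involve both minima and maxima, so the rate for MDPs alone may be better. Our argument is also specific to the maximum norm, and leaves the stochastic problem in other norms open. Finally, our results are worst-case guarantees and we report no experiments. Whether Corollary~\ref{cor:fitted} leads to more stable training in deep RL is a natural question for future work.

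\clearpage
\appendix

\section{Implementation Details}

Algorithm~\ref{alg:clip} collects the two variants used in the main text. In the tabular case, each adds a constant number of operations per entry to a step of value iteration.

\begin{algorithm}[h]
\caption{Value Iteration with a Clipping Band}\label{alg:clip}
\begin{algorithmic}[1]
\State \textbf{Input:} $Q_0$, $\gamma$, number of steps $N$, width $\eta$, accuracy $\delta$.
\For{$k=0,\dots,N-1$}
\State Obtain an estimate $\hat Y_k$ of $BQ_k$.
\State Set $Y_k=\hat Y_k$ (Theorem~\ref{thm:minimax}) or $Y_k=\clip(Q_k;\hat Y_k-\delta,\hat Y_k+\delta)$ (Proposition~\ref{prop:lazy}).
\State Set $Q_{k+1}=\clip(Y_k;\,Q_k-\eta\gamma^k,\,Q_k+\eta\gamma^k)$.
\EndFor
\State \textbf{Return} $Q_N$.
\end{algorithmic}
\end{algorithm}

\section{Proofs of Exact Results}\label{app:exact}

We write $\eta_k=\eta\gamma^k$ and $\Delta_k=BQ_k-Q_k$. Two properties of Equation~\ref{eq:update} are used throughout: $\|Q_{k+1}-Q_k\|\le\eta_k$, and $Q_{k+1}(x)$ lies between $Q_k(x)$ and $Y_k(x)$.

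\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
Since $\|Q_{k+1}-Q_k\|\le\eta_k$ and $B$ is $\gamma$-Lipschitz, we have the double-sided bound
\begin{equation}
BQ_k-\eta_{k+1}\le BQ_{k+1}\le BQ_k+\eta_{k+1},
\label{eq:band}
\end{equation}
whatever the targets are. Fix $x$. We claim that for $k<N$,
\begin{equation}
\Delta_{k+1}(x)>\eta_{k+1}+e(x)\quad\Longrightarrow\quad Q_{k+1}(x)=Q_k(x)+\eta_k\ \text{ and }\ \Delta_k(x)>\eta_k+e(x).
\label{eq:backward}
\end{equation}
Indeed, the hypothesis and Equation~\ref{eq:band} give
\[
BQ_k(x)\ge BQ_{k+1}(x)-\eta_{k+1}>Q_{k+1}(x)+e(x).
\]
Hence $Y_k(x)\ge BQ_k(x)-e(x)>Q_{k+1}(x)$. A clipped value is below its target only if it equals the upper limit, so $Q_{k+1}(x)=Q_k(x)+\eta_k$. Substituting this into the last display gives $\Delta_k(x)>\eta_k+e(x)$, which proves the claim.

There are now three cases.
\begin{enumerate}
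\item If $|\Delta_N(x)|\le\eta_N+e(x)$, then Equation~\ref{eq:pointwise} holds through its first term.
\item If $\Delta_N(x)>\eta_N+e(x)$, apply Equation~\ref{eq:backward} for $k=N-1,\dots,0$. This gives $Q_N(x)=Q_0(x)+\eta S_{N-1}$, and so $0<\Delta_N(x)=BQ_N(x)-Q_0(x)-\eta S_{N-1}$. Equation~\ref{eq:pointwise} holds through its second term.
\item If $\Delta_N(x)<-\eta_N-e(x)$, apply the second case to the iterates $-Q_k$, the targets $-Y_k$, and the $\gamma$-Lipschitz operator $Q\mapsto-B(-Q)$.\qedhere
\end{enumerate}
\end{proof}

To bound the second term of Equation~\ref{eq:pointwise} sharply, we need to know that a wide enough band does not slow the approach to $Q^*$ \citep[cf.][]{jin2024}.

\begin{result}
\begin{lemma}\label{lem:distance}
If $\|Y_k-BQ_k\|\le\delta$ for all $k<N$ and $\eta\ge(1-\gamma)R-\delta\ge0$, then $\|Q_k-Q^*\|\le R_k$ for all $k\le N$.
\end{lemma}
\end{result}

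\begin{proof}
Equation~\ref{eq:value} gives $R_0=R$ and $R_{k+1}=\gamma R_k+\delta$, and hence $R_k-R_{k+1}=\gamma^k\big((1-\gamma)R-\delta\big)\le\eta_k$. Suppose that $\|Q_k-Q^*\|\le R_k$. Then, pointwise,
\[
Y_k\le Q^*+\gamma R_k+\delta=Q^*+R_{k+1},\qquad Q_k-\eta_k\le Q^*+R_k-\eta_k\le Q^*+R_{k+1}.
\]
Since $Q_{k+1}\le\max\{Y_k,Q_k-\eta_k\}$, we get $Q_{k+1}\le Q^*+R_{k+1}$. The lower bound is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Since $c\ge R\ge\delta$ and $1/S_N\ge1-\gamma$, we have $\eta\ge(1-\gamma)(R-\delta)\ge(1-\gamma)R-\delta$. Lemma~\ref{lem:distance} gives $\|Q_N-Q^*\|\le R_N$, and therefore
\[
\|BQ_N-Q_0\|\le\|BQ_N-Q^*\|+\|Q^*-Q_0\|\le\gamma R_N+R=c.
\]
The first term in Equation~\ref{eq:pointwise} is at most $\eta\gamma^N+\delta=\EN$. Since $c=\delta+\eta S_N$, the second is at most $c-\eta S_{N-1}=\delta+\eta\gamma^N=\EN$.
\end{proof}

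\subsection{Lower Bounds}

Both hard instances have $Q_0=0$ and consist of $N+1$ blocks of states arranged in a cycle. Each block has a hidden part on which $Q^*$ is high, and each call uncovers the hidden part of only one more block. The output therefore cannot separate the two parts of the last block. The next lemma turns this into a bound on the residual. We denote the queries by $Q^{(1)},\dots,Q^{(N)}$ and the output by $Q^{(N+1)}$.

\begin{result}
\begin{lemma}\label{lem:chain}
Suppose that $u_0\ge c-\eps$, that $u_i\ge\gamma u_{i-1}+\delta-\eps$ for $1\le i\le N$, and that $u_N=0$. Then $\eps\ge\delta+(c-\delta)\gamma^N/S_N$.
\end{lemma}
\end{result}

\begin{proof}
Unrolling the recursion gives $0=u_N\ge\gamma^N(c-\eps)+(\delta-\eps)S_{N-1}=\gamma^N(c-\delta)-(\eps-\delta)S_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
\textit{The instance.} Let $\X=\{0,\dots,N\}\times[0,1]$. Split block $i$ into sets $A_i^+$ and $A_i^-$ of Lebesgue measure $1/2$, and let $a_i^\pm(Q)$ be the mean of $Q$ on $A_i^\pm$. Define
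\[
BQ=\pm c+\gamma a_N^\mp(Q)\ \text{ on }A_0^\pm,\qquad BQ=\pm\delta+\gamma a_{i-1}^\pm(Q)\ \text{ on }A_i^\pm\quad(1\le i\le N).
\]
This is the Bellman operator of a single-action MDP. The function equal to $\pm R_i$ on $A_i^\pm$ is a fixed point, because $c-\gamma R_N=R_0$ and $\delta+\gamma R_{i-1}=R_i$. Its norm is $R$, because $\delta\le(1-\gamma)R$. The oracle returns $BQ$ with the terms $\pm\delta$ omitted, so it is $\delta$-accurate.

\textit{Choosing the splits.} We use the theorem of \citet{hobby1965}: for finitely many integrable functions on $[0,1]$, there is a step function with values $\pm1$ that is orthogonal to all of them. For $k=1,\dots,N+1$, we choose the split of block $k-1$ after seeing $Q^{(k)}$. Applying the theorem to the constant $1$ and to $Q^{(1)},\dots,Q^{(k)}$ on that block, we arrange that
\[
a_{k-1}^+(Q^{(j)})=a_{k-1}^-(Q^{(j)})\qquad\text{for all }j\le k.
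\]
Under this rule, for every $i\ge k-1$, both $a_i^+(Q^{(k)})$ and $a_i^-(Q^{(k)})$ will equal the mean of $Q^{(k)}$ over block $i$. The answer to call $k$ is therefore constant on each block $i\ge k$, and it is determined by the splits of blocks $0,\dots,k-1$. So each answer can be given before the later splits are chosen, and all answers agree with the final instance.

\textit{The residual.} Let $\eps$ be the residual of the output, and let $u_i=\frac12(a_i^+-a_i^-)(Q^{(N+1)})$. The last split gives $u_N=0$. Averaging the residual over $A_i^+$ and over $A_i^-$ gives $u_0\ge c-\gamma u_N-\eps=c-\eps$ and $u_i\ge\delta+\gamma u_{i-1}-\eps$. Lemma~\ref{lem:chain} yields $\eps\ge\EN$.
\end{proof}

Against a randomized algorithm, the instance must be fixed in advance, and a random query would expose the splits above. We instead hide a single state in each block, and use the maximum over actions to conceal it.

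\begin{proof}[Proof of Theorem~\ref{thm:minimax}(c)]
Fix integers $M>K\ge2$, and put $\theta=1-1/K$ and $\gamma'=\theta\gamma$. Let $R_i'$, $c'$ and $\EN'$ be the quantities of Equation~\ref{eq:value} with $\gamma'$ in place of $\gamma$.

\textit{The instance.} There are blocks $0,\dots,N$ of $M$ states each. Block $i$ contains one hidden state $h_i$, and the $h_i$ are drawn independently and uniformly. Let $\tau_i(Q)$ be the mean of the $K$ largest entries of $Q$ in block $i$, and set
\[
m_i(Q)=\tau_i(Q)-R_i'/K,\qquad y_i(Q)=\max\{\tau_i(Q),Q(h_i)\}-R_i'/K.
\]
Note that $m_i$ does not depend on the hidden states. Define $BQ$ by the following table.
\[
\begin{array}{l|cc}
&\text{at the hidden state}&\text{at every other state}\\\hline
\text{block }0&c'+\gamma m_N(Q)&-c'+\gamma y_N(Q)\\
\text{block }i\ge1&\delta+\gamma y_{i-1}(Q)&-\delta+\gamma m_{i-1}(Q)
\end{array}
\]
This is the optimality operator of a finite MDP with discount factor $\gamma$. An action selects $K$ states of the preceding block in the cycle and moves to one of them uniformly. Wherever $y$ appears, one further action moves to the hidden state of that block. The additive constants are the rewards. The oracle again omits the terms $\pm\delta$.

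Let $Q^*$ equal $R_i'$ at $h_i$ and $-R_i'$ on the rest of block $i$. Then $\tau_i(Q^*)=-R_i'+2R_i'/K$, so $m_i(Q^*)=-\theta R_i'$ and $y_i(Q^*)=\theta R_i'$. Since $c'-\gamma'R_N'=R_0'$ and $\delta+\gamma'R_{i-1}'=R_i'$, we have $BQ^*=Q^*$. Also $\|Q^*\|=R$, because $\delta\le(1-\gamma')R$.

\textit{The last state stays hidden.} Condition on the algorithm's internal randomness. Consider a masked run, in which call $k$ is answered with $y_i$ replaced by $m_i$ for all $i\ge k-1$. That answer is constant on each block $i\ge k$ and depends on the hidden states only through $h_0,\dots,h_{k-1}$. By induction, $Q^{(k)}$ in the masked run is a function of $h_0,\dots,h_{k-2}$, for every $k\le N+1$.

Fewer than $K$ entries of block $i$ can strictly exceed $\tau_i(Q)$. For $i\ge k-1$, the state $h_i$ is uniform and independent of $Q^{(k)}$, so
\[
\mathbb P\big(y_i(Q^{(k)})\ne m_i(Q^{(k)})\big)\le K/M.
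\]
With probability at least $1-(N+1)^2K/M$, none of these events occurs. In that case every masked answer equals the true answer, the two runs coincide, and the output satisfies $y_N=m_N$.

\textit{The residual.} Let $Q$ be any function with $y_N(Q)=m_N(Q)$, and let $\eps$ be its residual. Put $t_i=y_i(Q)-m_i(Q)\ge0$. Let $G_i$ be the value of $BQ$ at $h_i$ minus its common value on the rest of block $i$. Then $G_0=2c'$ and $G_i=2\delta+\gamma t_{i-1}$. We claim that
\[
t_i\ge\theta(G_i-2\eps).
\]
This is trivial if $G_i\le2\eps$. Otherwise $Q(h_i)$ exceeds every other entry of its block by at least $G_i-2\eps$. It is then one of the $K$ largest entries, and $Q(h_i)-\tau_i(Q)\ge\frac{K-1}K(G_i-2\eps)$, as claimed.

Hence $u_i=t_i/(2\theta)$ satisfies $u_0\ge c'-\eps$, $u_i\ge\gamma'u_{i-1}+\delta-\eps$ and $u_N=0$. Lemma~\ref{lem:chain}, applied with $\gamma'$ and $c'$, gives $\eps\ge\EN'$.

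Finally, $\EN'\to\EN$ as $K\to\infty$. Choose $K$ so that $\EN'\ge\EN-\zeta$, and then $M>K$ so that $(N+1)^2K/M\le\zeta$. The stated probability bound holds on average over the hidden states, and therefore for some fixed choice of them.
\end{proof}

\section{Error Analysis for Large and Random Errors}\label{app:error}

\subsection{Bounded Errors}

\begin{proof}[Proof of Proposition~\ref{prop:lazy}]
The value $Y_k(x)$ is the point of $[\hat Y_k(x)-\delta,\hat Y_k(x)+\delta]$ nearest to $Q_k(x)$, and this interval contains $BQ_k(x)$. Hence $|Y_k(x)-BQ_k(x)|\le2\delta$, and $Y_k(x)$ lies between $Q_k(x)$ and $BQ_k(x)$. So does $Q_{k+1}(x)$, which gives
\[
\|Q_{k+1}-Q^*\|\le\max\{\|Q_k-Q^*\|,\|BQ_k-Q^*\|\}\le\|Q_k-Q^*\|.
\]
Thus $\|Q_N-Q^*\|\le R$ and $\|BQ_N-Q_0\|\le2R=\eta S_N$. The two terms in Equation~\ref{eq:pointwise} are at most $\eta\gamma^N+2\delta$ and $\eta\gamma^N$, which proves the bound.

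For the last claim, an exact oracle is also $\delta$-accurate, so Theorem~\ref{thm:minimax}(c) bounds the minimax expected residual below by $R\gamma^N/S_N$. If $\delta\le R$, the constant operators $B\equiv\delta$ and $B\equiv-\delta$ are instances with $Q_0=0$, and an oracle may answer $0$ on both. The two residuals of any output sum to at least $2\delta$, so the minimax expected residual is also at least $\delta$. Our upper bound is at most four times the larger of these two lower bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
First run $N$ steps of approximate value iteration from $V_0=Q_0$, so that $\|V_{k+1}-BV_k\|\le\delta$. Since $B(Q^*+kg)=Q^*+(k+1)g$, induction gives $\|V_N-Q^*-Ng\|\le R+N\delta$. For any fixed $x$, the estimate $\hat g=(V_N(x)-Q_0(x))/N$ therefore satisfies $|\hat g-g|\le\delta+2R/N$.

The operator $Q\mapsto BQ-g$ satisfies Equation~\ref{eq:instance} with $\gamma=1$. Subtracting $\hat g$ from each answer gives an oracle for it with accuracy $\delta'=2\delta+2R/N$. After $N$ further calls, Proposition~\ref{prop:lazy} gives residual at most $2\delta'+2R/(N+1)\le4\delta+6R/N$.
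\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fitted}]
Each $Q_k$ takes values in $[0,H]$, since $Q_{k+1}(x)$ lies between $Q_k(x)$ and $Y_k(x)$. Hence so does $BQ_N$, and $\|BQ_N-Q_0\|\le H/2=\eta S_N$. Theorem~\ref{thm:pointwise} gives $|\Delta_N(x)|\le\eta\gamma^N+e(x)$. For $N\ge H$ we have $S_N=H(1-\gamma^{N+1})\ge H/2$, so $\eta\le1$. Take $L^p(\mu)$ norms and use $e(x)^p\le\sum_{k<N}|Y_k(x)-BQ_k(x)|^p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
Let $\X$ be a single point and $Q_0=0$. Define $W_0=0$ and $W_k=\lambda_k(W_{k-1}+1)$.

First take $BQ=-Q$, with answers $\hat Y_{k-1}=-Q_{k-1}+(-1)^k\delta$. By induction $Q_k=(-1)^k\delta W_k$, so the final residual is $2\delta W_N$.

Next take $BQ=\max\{Q-a,-R\}$ with $a=R/(W_N+1)$ and exact answers. The fixed point is $-R$. By induction $Q_k\ge-aW_k$. Hence $Q_N-a\ge-R$, and the final residual is $a$.

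If $W_N\le1$, the second residual is at least $R/2$. Otherwise the product of the two residuals is $2R\delta W_N/(W_N+1)\ge R\delta$, so one of them is at least $\sqrt{R\delta}$.
\end{proof}

\subsection{Stochastic Oracles}

\begin{proof}[Proof of Theorem~\ref{thm:stochastic}(a)]
Let $\delta=\eps/4$, $b=1+\lfloor64\sigma^2/\eps^2\rfloor$ and $q=\lceil8\log(N/\alpha)\rceil$. At step $k$, form $q$ independent averages of $b$ calls at $Q_k$, and let $\hat Y_k$ be their entrywise median. Then apply Equations~\ref{eq:lazy} and~\ref{eq:update} with $\eta=2R/S_N$.

Condition on the past. By Markov's inequality and $\|\cdot\|\le\|\cdot\|_2$, each average is farther than $\delta$ from $BQ_k$ with probability at most $\sigma^2/(b\delta^2)\le1/4$. By Hoeffding's inequality, more than half of the averages are within $\delta$, except with probability $e^{-q/8}\le\alpha/N$. In that case $\|\hat Y_k-BQ_k\|\le\delta$. With probability at least $1-\alpha$ this holds at all $N$ steps, and Proposition~\ref{prop:lazy} gives residual at most $2\delta+2R\gamma^N/S_N\le\eps$.

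By minimality of $N$, we have $\sum_{k<N}\gamma^{-k}=S_{N-1}/\gamma^{N-1}<4R/\eps$. The sum is at least $N$. If $\gamma<1$, then $\gamma^{-1}\ge1+1/H$ and $(1+1/H)^H\ge2$, so the sum is also at least $H(2^{N/H}-1)$. This gives both bounds on $N$.
\end{proof}

The two remarks after the theorem follow in the same way. If only the entrywise variances are bounded, apply the argument to each entry and take a union bound over $\X$. In every run $\|Q_N-Q_0\|\le\eta S_{N-1}\le2R$, so $\|Q_N-Q^*\|\le3R$ and the residual is at most $6R$.

For the lower bound we build clipping into the hard operator. This limits the signal from the next hidden state to $O(\eps)$ for every query, so that noise can conceal it.

\begin{proof}[Proof of Theorem~\ref{thm:stochastic}(b)]
Set
\[
\Lambda=\min\{R/\eps,4H\}\ge4,\qquad J=\lfloor\Lambda/16\rfloor,\qquad a=6\eps,\qquad p=\frac{4a^2}{4a^2+\sigma^2}.
\]
We show that a budget of $n<(J+1)/(4p)$ calls is insufficient. This implies the theorem, since $J+1>\Lambda/16$ and $1/p=1+\sigma^2/(144\eps^2)$.

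\textit{The instance.} Let $Q_0=0$. There are blocks $0,\dots,J$ of $M=4(n+1)(J+1)$ states each, with independent uniform hidden states $h_i$. Let $m_i(Q)$ be the second largest entry of $Q$ in block $i$, counted with multiplicity, and let $y_i(Q)=\max\{m_i(Q),Q(h_i)\}$. Thus $y_i\ne m_i$ only if $h_i$ is the unique maximizer of $Q$ in its block. With the conventions $\gamma y_{-1}=\Lambda\eps$ and $m_{-1}=0$, define on block $i$
\[
BQ(x)=\begin{cases}
\clip(\gamma y_{i-1};\ \gamma y_i-a,\ \gamma y_i+a)&\text{if }x=h_i,\\
\clip(\gamma m_{i-1};\ \gamma m_i-a,\ \gamma m_i+a)&\text{otherwise.}
\end{cases}
\]
Each entry is the median of three monotone $\gamma$-Lipschitz functions of $Q$, so $B$ is monotone and $\gamma$-Lipschitz. The function equal to $\gamma^i\Lambda\eps$ at $h_i$ and to $0$ elsewhere is a fixed point, because $(1-\gamma)\Lambda\eps\le4\eps\le a$. Its norm is $\Lambda\eps\le R$.

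\textit{A small residual identifies $h_J$.} Suppose that $\|BQ-Q\|\le\eps$. Then
\[
y_i\ge Q(h_i)\ge\min\{\gamma y_{i-1},\gamma y_i+a\}-\eps.
\]
If the second term attains the minimum, then $(1-\gamma)y_i\ge5\eps$, which forces $\gamma<1$ and $y_i\ge5\eps H\ge\Lambda\eps$. In either case $y_i\ge\min\{\gamma y_{i-1}-\eps,\Lambda\eps\}$. By induction, $y_i\ge\gamma^i\Lambda\eps-\eps S_i$.

At least one of the two largest entries of block $i$ is at a state other than $h_i$, so
\[
m_i\le\max\{\gamma m_{i-1},\gamma m_i-a\}+\eps.
\]
If the second term attains the maximum, then $(1-\gamma)m_i\le-5\eps$, which forces $m_i<0$. By induction, $m_i\le\eps S_i$. Since $\gamma^J\ge1-J/H\ge3/4$ and $S_J\le J+1$, we obtain
\[
y_J-m_J\ge\eps\Big(\frac{3\Lambda}4-\frac\Lambda8-2\Big)>0.
\]

\textit{The oracle.} Given $Q$, let $j$ be the largest index in $\{0,\dots,J\}$ with $y_j\ne m_j$, or $j=-1$ if there is none. Then $BQ$ is constant on every block $i\ge j+2$. If $j=J$, the oracle returns $BQ$. Otherwise, on block $j+1$, the function $BQ$ equals some value $v$ away from the hidden state and $v+w$ at the hidden state. Since $y_{j+1}=m_{j+1}$, both values lie in one interval of length $2a$, so $|w|\le2a$. The oracle draws $\xi\sim\mathrm{Bernoulli}(p)$ and returns $BQ$ with the entry at $h_{j+1}$ replaced by $v+w\xi/p$. The answer is unbiased, and its variance is $w^2(1-p)/p\le\sigma^2$.

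\textit{Progress is slow.} Draw the coins $\xi_1,\dots,\xi_n$ for the $n$ calls in advance, and let $\kappa_t=\xi_1+\dots+\xi_{t-1}$. Condition on the coins and on the algorithm's internal randomness. Denote the queries by $Q^{(1)},\dots,Q^{(n)}$ and the output by $Q^{(n+1)}$.

Consider a masked run, in which call $t$ is answered with $y_i$ replaced by $m_i$ for all $i\ge\kappa_t$, including in the definition of $j$. Then $j<\kappa_t$. The masked answer is constant on each block $i>\kappa_t$, and also on block $\kappa_t$ unless $\xi_t=1$. It therefore depends only on the $h_i$ with $i<\kappa_{t+1}$. By induction, $Q^{(t)}$ in the masked run depends only on the $h_i$ with $i<\kappa_t$.

For each $t\le n+1$ and $i\ge\kappa_t$, the event $y_i(Q^{(t)})\ne m_i(Q^{(t)})$ thus has probability at most $1/M$. Their union has probability at most $(n+1)(J+1)/M=1/4$. Outside this union, the masked and true runs coincide, and the output has $y_J=m_J$ unless $\kappa_{n+1}\ge J+1$. By Markov's inequality, the latter has probability at most $np/(J+1)<1/4$.

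The algorithm therefore succeeds with probability at most $1/2$ on average over the hidden states, and hence for some fixed choice of them.
\end{proof}

\end{document}
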